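Claude

*Autonomous unpublished manuscript*

UDC 519.21

MSC 90C15, 60G10, 60G15, 60F15, 37A30

# EXACT SPECTRAL CRITERIA FOR STRONG CONSISTENCY IN STOCHASTIC PROGRAMMING PROBLEMS WITH NONSTATIONARY OBSERVATIONS

**ABSTRACT.** Convex stochastic programming problems on an interval are studied in which the noise is stationary, while the observed function changes with time and has an integrable envelope. For a Gaussian noise, the empirical means method is strongly consistent in all such problems if and only if the largest spectral mass carried by $\ln\ln n$ arcs of length $1/n$ tends to zero. Convergence of the covariance to zero, at any rate, is sufficient; ergodicity is not. For an ergodic Gaussian noise, the largest upper limit of the empirical correlation with a deterministic sequence is computed exactly, through Shannon's distortion-rate function at $\ln\ln n$ nats. Without the Gaussian assumption, a spectral measure guarantees the strong law with all bounded deterministic weights, for all strictly stationary sequences, if and only if it vanishes on microscopic sets. A nonincreasing bound $\rho$ on the covariance guarantees this law if and only if $\sum\rho(k)/(k\ln k)<\infty$. The last condition is necessary already for ergodic sequences with values $\pm1$.

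**KEYWORDS:** empirical means method, nonstationary observations, weighted ergodic theorem, spectral measure, distortion-rate function, microscopic set.

## INTRODUCTION

The empirical means method replaces an expected cost by an average of observed costs. When the noise is stationary and ergodic and the cost function is fixed, the ergodic theorem justifies the method. When the cost function changes with time, as in regression, that theorem no longer applies.

Knopov and Kasitskaya [1, Theorem 2] studied this model under moment conditions and strong mixing at the rate $O(k^{-1-\varepsilon})$. They showed that a sharp minimum is eventually found exactly, as it is for independent identically distributed observations [2]. The question here is which property of the noise is really needed.

Already a cost linear in the noise leads to the following property of a stationary integrable sequence $\{\eta_i\}$:

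$$\frac1n\sum_{i=1}^n a_i(\eta_i-E\eta_0)\to0\quad\text{a.s., for every bounded deterministic sequence }\{a_i\}.\tag{W}$$

Its mean-square version is equivalent to the absence of spectral atoms (see [3]). Almost sure convergence is more delicate. Friedman and Ornstein [4] showed that pointwise convergence along a subsequence can fail for a mixing transformation. Conze [5] proved it along sequences of positive lower density under Lebesgue spectrum. The strong law of Lyons [6] applies when the covariances are bounded by $\rho(k)$ with $\sum\rho(k)/k<\infty$. Gaposhkin [7] found a spectral criterion for the single weight $a_i\equiv1$ under wide-sense stationarity. The dual problem, of weights that are good for every system, has a large literature; see [8] for recent work.

To the author's knowledge, exact criteria for (W) have not been available. This paper gives three:

- for Gaussian sequences, including all measurable time-dependent observations with an integrable envelope (Theorems 1 and 2);
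- for the class of all strictly stationary sequences with a given spectral measure (Theorem 3);
- for the class of stationary, or stationary ergodic, sequences with a given nonincreasing covariance bound (Theorem 4).

Several ideas are borrowed. The change of measure and the random coding in Theorem 1 come from rate-distortion theory [9, 10]. The use of Dirichlet's box principle for thin sets goes back to Salem (see [11]). Ivashev-Musatov [12] constructed measures on very thin sets whose Fourier coefficients tend to zero. The series of Theorem 4 also occurs in the work of Lyons on non-normal numbers [13].

## 1. OPTIMIZATION PROBLEM WITH TIME-DEPENDENT OBSERVATIONS

Let $\{\xi_i,\ i\in\mathbb Z\}$ be a strictly stationary sequence with values in a measurable space, and let $X\subset\mathbb R$ be a compact interval. Let $h(i,x,y)$ be convex and continuous in $x\in X$ and measurable in $y$. Denote by $x_n$ any solution of

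$$F_n(x)=\frac1n\sum_{i=1}^n h(i,x,\xi_i)\to\min,\qquad x\in X.\tag{1}$$

A sequence of measurable functions $g_i$ *has an integrable envelope* if $|g_i|\le H$ for all $i$, where $EH(\xi_0)<\infty$. The following conditions will be used.

1. For each $x$ the sequence $h(i,x,\cdot)$ has an integrable envelope.
2. The limit $F(x)=\lim EF_n(x)$ exists on $X$ and has a unique minimum point $x_0$.
3. For each direction $v=\pm1$ pointing from $x_0$ into $X$, the directional derivatives $h'(i,x_0,\cdot\,;v)$ have an integrable envelope, and $\liminf EF_n'(x_0;v)>0$.

The behavior of $x_n$ is governed by the strong law

$$\frac1n\sum_{i=1}^n\big[g_i(\xi_i)-Eg_i(\xi_i)\big]\to0\quad\text{a.s.}\tag{2}$$

**Lemma 1.** *(i) Assume conditions 1 and 2, and let (2) hold for $g_i=h(i,x,\cdot)$ for each $x$. Then $x_n\to x_0$ a.s. If condition 3 holds and the derivatives satisfy (2), then a.s. $x_0$ is the only solution of (1) for all large $n$.*

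*(ii) If a real centered sequence $\{\xi_i\}$ does not have property (W), there is a problem satisfying conditions 1–3 in which, with positive probability, $|x_n-x_0|=1$ infinitely often.*

*Proof.* (i) For $x=x_0\pm\delta\in X$, eventually $F_n(x)>F_n(x_0)$. By convexity $|x_n-x_0|\le\delta$. In the second case, eventually $F_n'(x_0;v)>0$ in the admissible directions.

(ii) Choose bounded $a_i$ and $c>0$ such that $\limsup|n^{-1}\sum_{i\le n} a_i\xi_i|>c$ with positive probability. Take $X=[-1,1]$ and

$$h(i,x,y)=c|x|-a_ixy.\tag{3}$$

Here $F(x)=c|x|$, while $|x_n|=1$ whenever $|n^{-1}\sum_{i\le n} a_i\xi_i|>c$. $\square$

Let $S$ be the shift on the trajectory space and $\mathcal I$ its invariant $\sigma$-algebra. For integrable $f,f'$ and $|a_i|\le1$, the ergodic theorem gives

$$\limsup_n\frac1n\Big|\sum_{i=1}^n a_i(f-f')\circ S^i\Big|\le E(|f-f'|\mid\mathcal I).\tag{4}$$

So the set of $f$ for which $\{f\circ S^i\}$ has property (W) is closed in $L^1$. The ergodic theorem also shows that it suffices to verify (W), or (2) under an integrable envelope, along $n_j=\lceil\gamma^j\rceil$ for each rational $\gamma>1$. Indeed, the indices $n_j<i\le n_{j+1}$ contribute in the limit at most $\gamma-1$ times a finite random variable independent of $\gamma$.

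Write $\mathbb T=\mathbb R/\mathbb Z$ and $e(\theta)=\exp(2\pi\sqrt{-1}\,\theta)$. Let $\|\theta\|$ be the distance from $\theta$ to the nearest integer. A covariance function and its spectral measure are related by $r(k)=\hat\mu(k)=\int e(k\theta)\,d\mu$. Put

$$M(m,\delta)=\sup\{\mu(I_1\cup\dots\cup I_m):\ I_s\text{ are arcs of length at most }\delta\}.$$

**Lemma 2.** *For every $m\ge1$,*

$$M(m,2^{-7m})\le2\sup_{k\ge2^m}|r(k)|+2^{1-m}r(0).\tag{5}$$

*Proof.* Let $\theta_1,\dots,\theta_m$ be the centers of the arcs. Consider the first $2^m8^m$ positive multiples of $2^m$. By the box principle there is a set $K$ of $2^m$ of them such that, for each $s$, the points $k\theta_s$, $k\in K$, lie in an arc of length $1/8$.

All these $k$ are at most $2^{5m}$. So for $\theta\in I_s$ the points $k\theta$, $k\in K$, lie in an arc of length $1/4$. Hence $p(\theta)=2^{-m}\sum_{k\in K}e(k\theta)$ satisfies $|p|^2\ge1/2$ on $\bigcup I_s$. Finally,

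$$\int|p|^2d\mu\le2^{-m}r(0)+\sup_{k\ge2^m}|r(k)|.\qquad\square$$

One more inequality will be used twice. Let $\varphi\ge0$ be a trigonometric polynomial of degree less than $n$, and let $I_1,\dots,I_n$ partition $\mathbb T$ into equal arcs. Bernstein's inequality $\int|\varphi'|\,d\theta\le2\pi n\int\varphi\,d\theta$ gives

$$\sum_{s=1}^n\sup_{I_s}\varphi\le n\int\varphi\,d\theta+\int|\varphi'|\,d\theta\le8n\int\varphi\,d\theta.\tag{6}$$

## 2. OPTIMIZATION PROBLEM FOR A GAUSSIAN SEQUENCE

In this section $\{\xi_i\}$ is a stationary Gaussian sequence with mean $0$, variance $1$ and spectral measure $\mu$. It is ergodic exactly when $\mu$ has no atoms [14].

Put $\zeta_n=n^{-1/2}(\xi_1,\dots,\xi_n)$. Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of its covariance matrix. They depend on $n$, and their sum is $1$. For $R>0$ define $t=t_n(R)>0$ and $D_n(R)$ by

$$\frac12\sum_l\ln^+\frac{\lambda_l}{t}=R,\qquad D_n(R)=\sum_l\min(\lambda_l,t).$$

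By the reverse water-filling theorem [9, Theorem 10.3.3], $D_n(R)$ is the minimum of $E|\zeta_n-Y|^2$ over random vectors $Y$ whose mutual information with $\zeta_n$ is at most $R$ nats. Three properties are needed:

$$t\le\frac{1-D_n(R)}{2R}\le\frac1{2R},\tag{7}$$

$$|D_n(R)-D_n(R')|\le|\ln(R/R')|,\tag{8}$$

$$D_n(R)\le D_N(R)+n/N,\qquad n\le N.\tag{9}$$

The first follows from $\ln x\le x-1$, and the second from $dD_n/dR=-2t$. For the third, restrict an optimal $Y$ for $\zeta_N$ to $\lfloor N/n\rfloor$ disjoint blocks of length $n$. Restriction does not increase mutual information, so $ND_N(R)\ge(N-n)D_n(R)$.

**Theorem 1.** *Suppose that $\{\xi_i\}$ is ergodic, and put*

$$\kappa=\limsup_{n\to\infty}\sqrt{1-D_n(\ln\ln n)}.$$

*For every deterministic real sequence $\{a_i\}$ that is not identically zero,*

$$\limsup_{n\to\infty}\frac{\big|\sum_{i\le n}a_i\xi_i\big|}{\big(n\sum_{i\le n}a_i^2\big)^{1/2}}\le\kappa\quad\text{a.s.}\tag{10}$$

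*There is a deterministic sequence for which equality holds a.s.*

In the regression model $y_i=x_0a_i+\xi_i$, the ratio in (10) is the root mean square error of the values fitted by least squares. So $\kappa$ is the exact worst-case asymptotic error over all designs.

*Proof.* **Step 1: an exponential inequality.** Fix $N$ and $R$, and work in an eigenbasis of the covariance of $\zeta_N$. Put

$$q(z)=\sum_l\min(1,t/\lambda_l)z_l^2,$$

with coefficient $1$ when $\lambda_l=0$. By (7),

$$Eq(\zeta_N)=D_N(R),\qquad\operatorname{Var}q(\zeta_N)=2\sum_l\min(\lambda_l,t)^2\le2t\le1/R.\tag{11}$$

For every $c\in\mathbb R^N$,

$$E\exp\frac{q(\zeta_N)-|\zeta_N-c|^2}{2t}\le e^{-R}.\tag{12}$$

Indeed, the expectation factors over the coordinates. A coordinate with $\lambda_l>t$ contributes $\sqrt{t/\lambda_l}$. A coordinate with $\lambda_l\le t$ contributes $\exp\{c_l^2(\lambda_l-t)/(2t^2)\}\le1$.

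Let $n=bN$ and $Q_b=b^{-1}\sum_{s=0}^{b-1}q(\zeta_N\circ S^{sN})$. For $c\in\mathbb R^n$, the quantity $|\zeta_n-c|^2$ is the average of $|\zeta_N\circ S^{sN}-c^{(s)}|^2$, where $c^{(s)}$ is the corresponding block of $c$ multiplied by $\sqrt b$. By convexity of the exponential, (12), Markov's inequality and (7),

$$P\{|\zeta_n-c|^2\le Q_b-\varepsilon\}\le e^{-R-\varepsilon/(2t)}\le e^{-(1+\varepsilon)R}.\tag{13}$$

The maximal ergodic inequality and (11) control all $b$ at once:

$$P\{\inf_bQ_b<D_N(R)-\varepsilon\}\le\varepsilon^{-1}R^{-1/2}.\tag{14}$$

**Step 2: the upper bound.** Fix $\varepsilon\in(0,1)$ and put

$$N_k=\lceil\exp\exp((1+\varepsilon/2)^k)\rceil,\qquad R_k=\ln\ln N_k.$$

Let $\mathcal N_k$ consist of the numbers $N_k\lceil(1+\varepsilon)^s\rceil$, $s=0,1,\dots$, that do not exceed $N_{k+1}^2$. It has $O(\ln N_{k+1})=O(e^{(1+\varepsilon/2)R_k})$ elements.

For large $n$ let $u_n$ be the unit vector proportional to $(a_1,\dots,a_n)$. Put $\sigma=(\kappa^2+4\varepsilon)^{1/2}$. Apply (13) with $N=N_k$, $R=R_k$ and $c=\pm\sigma u_n$ for each $n\in\mathcal N_k$, and apply (14) once for each $k$. The total of all these probabilities is finite. By the Borel–Cantelli lemma, a.s. for all large $k$ and all $n\in\mathcal N_k$,

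$$|\zeta_n\pm\sigma u_n|^2\ge D_{N_k}(R_k)-2\varepsilon\ge1-\kappa^2-3\varepsilon.$$

The ergodic theorem gives $|\zeta_n|^2\to1$. Expanding the square, we obtain $|\langle u_n,\zeta_n\rangle|\le\sigma$ for these $n$ once $k$ is large.

If $N_k^2\le n<N_{k+1}^2$, there is $n'\in\mathcal N_k$ with $0\le n-n'\le\varepsilon n+\sqrt n$. The ratio in (10) is then at most

$$\sigma+\Big(\frac1n\sum_{n'<i\le n}\xi_i^2\Big)^{1/2}\le\sigma+\sqrt\varepsilon+o(1).$$

Letting $\varepsilon\to0$ proves (10).

**Step 3: one random guess at each scale.** For $j\ge3$ put

$$n_j=j!,\qquad R_j'=\ln j-(\ln j)^{2/3},\qquad\Delta_j=D_{n_j}(R_j')+(R_j')^{-1/4}.$$

For $n=n_j$ and $R=R_j'$, realize the law of $\zeta_n$ as that of $\zeta=Y+Z$. Here all coordinates of $Y$ and $Z$ in the eigenbasis are independent centered Gaussian variables, with variances $(\lambda_l-t)^+$ and $\min(\lambda_l,t)$ respectively. Let $\pi_j$ be the law of $Y$.

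The conditional law of $Y$ given $\zeta=z$ is $e^{\iota(z,y)}\pi_j(dy)$, where

$$\iota(z,y)=\sum_{\lambda_l>t}\Big[\frac12\ln\frac{\lambda_l}t+\frac{z_l^2}{2\lambda_l}-\frac{(z_l-y_l)^2}{2t}\Big].$$

The variable $\iota(\zeta,Y)$ has mean $R$ and variance $\sum_{\lambda_l>t}(1-t/\lambda_l)\le2R$. The variable $|Z|^2$ has mean $D_n(R)$ and variance at most $1/R$. By Chebyshev's inequality, the event

$$G_j=\{|Z|^2\le\Delta_j,\ \iota(\zeta,Y)\le\ln j\}$$

has probability tending to $1$. Moreover,

$$p_j(z):=\pi_j\{y:|z-y|^2\le\Delta_j\}\ge j^{-1}P(G_j\mid\zeta=z).$$

Hence $\sum_{J/2<j\le J}p_j(\zeta_{n_j})$ is bounded below by a variable converging to $1/2$ in $L^1$ as $J\to\infty$.

Choose a sequence of values $N\to\infty$ along which $D_N(\ln\ln N)\to1-\kappa^2$. For each of them define $J$ by $(J+1)!\le N<(J+2)!$. Let $\mathcal J$ be the union of the resulting ranges $J/2<j\le J$. In these ranges $n_j/N\to0$ and $R_j'/\ln\ln N\to1$ uniformly. By (8) and (9),

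$$\limsup_{j\in\mathcal J}\Delta_j\le1-\kappa^2.$$

The lower bound above shows that $\sum_{j\in\mathcal J}p_j(\zeta_{n_j})=\infty$ a.s.

Now draw vectors $y_j$ from the laws $\pi_j$, independently of each other and of the noise. By the second Borel–Cantelli lemma, applied conditionally on the noise,

$$\liminf_j|\zeta_{n_j}-y_j|^2\le1-\kappa^2\quad\text{a.s.}$$

By Fubini's theorem the same holds for some deterministic choice of the $y_j$. Let $w_j$ be a unit vector whose span contains $y_j$. Since $|\zeta_{n_j}-y_j|^2\ge|\zeta_{n_j}|^2-\langle w_j,\zeta_{n_j}\rangle^2$, we get $\limsup_j|\langle w_j,\zeta_{n_j}\rangle|\ge\kappa$ a.s.

Set $a_1=a_2=1$ and $a_i=\sqrt{n_j}\,w_{j,i}$ for $n_{j-1}<i\le n_j$, where $w_{j,i}$ are the coordinates of $w_j$ in the standard basis. Since $n_{j-1}/n_j\to0$, the Cauchy–Schwarz inequality and the ergodic theorem give

$$\frac1{n_j}\sum_{i\le n_j}a_i^2\le1+o(1),\qquad\frac1{n_j}\sum_{i\le n_j}a_i\xi_i=\langle w_j,\zeta_{n_j}\rangle+o(1)\quad\text{a.s.}\tag{15}$$

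So equality holds in (10). $\square$

**Theorem 2.** *For a stationary Gaussian sequence with mean $0$ and variance $1$, the following statements are equivalent.*

*(a) $M(\lceil\ln\ln n\rceil,1/n)\to0$.*

*(b) The sequence $\{\xi_i\}$ has property (W).*

*(c) For every integrable function $f$ of the trajectory, $\{f\circ S^i\}$ has property (W).*

*(d) The law (2) holds for every sequence of measurable functions with an integrable envelope.*

*(e) In every problem satisfying conditions 1 and 2, $x_n\to x_0$ a.s.*

*(f) In every problem satisfying conditions 1–3, a.s. $x_n=x_0$ for all large $n$.*

*They all hold if $r(k)\to0$.*

*Proof.* The last assertion follows from (5). Clearly (c) implies (b). By Lemma 1, (d) implies (e) and (f), and each of these implies (b). It remains to prove that (b) implies (a), and that (a) implies (c) and (d).

**Step 1: arcs and eigenvalues.** Put $m=\lceil\ln\ln n\rceil$ and $\Lambda_n=\lambda_1+\dots+\lambda_m$. We claim that

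$$\frac4{\pi^2}M(m,1/n)\le\Lambda_n\le8M(m,1/n).\tag{16}$$

The covariance matrix of $\zeta_n$ is $\int v_\theta v_\theta^*\,d\mu$, where $v_\theta=n^{-1/2}(e(\theta),\dots,e(n\theta))$. By Ky Fan's principle, $\Lambda_n$ is the maximum of $\int|\Pi v_\theta|^2d\mu$ over orthogonal projections $\Pi$ in $\mathbb C^n$ of rank at most $m$.

For the lower bound, project onto the span of the vectors $v_\theta$ at the centers of the arcs. Then use $|\langle v_\theta,v_{\theta'}\rangle|\ge2/\pi$ for $\|\theta-\theta'\|\le1/(2n)$.

For the upper bound, $\varphi(\theta)=|\Pi v_\theta|^2$ satisfies $0\le\varphi\le1$ and $\int\varphi\,d\theta\le m/n$. By (6), $\int\varphi\,d\mu$ is at most the sum of the $8m$ largest numbers $\mu(I_s)$. This proves (16).

Take $R=\ln\ln n$ and write $D=D_n(R)$, so that $1-D=\sum(\lambda_l-t)^+$. By (7),

$$\Lambda_n\le mt+1-D\le\Big(\frac m{2R}+1\Big)(1-D).$$

For an integer $K\ge1$, at most $4KR$ eigenvalues exceed $(1+1/K)t$. Therefore $1-D\le4K\Lambda_n+1/K$. Consequently (a), $\Lambda_n\to0$ and $D_n(\ln\ln n)\to1$ are equivalent.

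**Step 2: (b) implies (a).** If $\mu$ has an atom at $\theta$, the averages $n^{-1}\sum_{i\le n} e(-i\theta)\xi_i$ have a nonzero mean-square limit. Then (W) fails for cosine or sine weights.

Suppose that $\mu$ has no atoms and (a) fails. Then $\kappa>0$. Take the sequence $a_i$ of (15). Separating the terms with $|\xi_i|\le\sqrt K$, we get

$$\limsup_j\frac1{n_j}\sum_{i\le n_j}|a_i\xi_i|\mathbf 1_{\{|a_i|>K\}}\le K^{-1/2}+\big(E\xi_0^2\mathbf 1_{\{|\xi_0|>\sqrt K\}}\big)^{1/2}.$$

For large $K$ this is less than $\kappa/2$. So for the bounded weights $a_i\mathbf 1_{\{|a_i|\le K\}}$, convergence in (W) fails with probability $1$.

**Step 3: the leading eigenvectors carry negligible energy.** Assume (a). Then the sequence is ergodic. Let $n$ run through the numbers $\lceil\gamma^j\rceil$, and put $\tau_n=\Lambda_n/m$. Since $\tau_n=o(1/\ln j)$,

$$\sum_j e^{-\delta/\tau_n}<\infty\qquad\text{for every }\delta>0.\tag{17}$$

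Write $(\xi_1,\dots,\xi_n)=U+V$, where $U$ is the projection onto the first $m$ eigenvectors. The vectors $U$ and $V$ are independent and orthogonal. Also $E|U|^2=n\Lambda_n$ and $\operatorname{Cov}V\le n\tau_nI$.

If $\Psi$ is Lipschitz with constant $L/\sqrt n$, the Gaussian Poincaré and concentration inequalities [15] give

$$\operatorname{Var}\Psi(V)\le L^2\tau_n,\qquad P\{|\Psi(V)-E\Psi(V)|>\delta\}\le2e^{-\delta^2/(2L^2\tau_n)}.\tag{18}$$

Taking $\Psi(z)=|z|/\sqrt n$ and using (17), we get $|V|^2/n\to1$ a.s. The ergodic theorem gives $(|U|^2+|V|^2)/n\to1$. Subtracting,

$$|U|^2/n\to0\quad\text{a.s.}\tag{19}$$

No summable tail bound for $U$ was needed.

**Step 4: (a) implies (c).** By (4) it suffices to consider a bounded Lipschitz function $f$ of $\xi_{-w},\dots,\xi_w$. The function

$$\Psi(z)=\frac1n\sum_{w<i\le n-w}a_if(z_{i-w},\dots,z_{i+w})$$

is Lipschitz with constant $O(n^{-1/2})$. By (17) and (18), $\Psi(V)-E\Psi(V)\to0$ a.s. By (19) and $\Lambda_n\to0$, the difference $\Psi(U+V)-\Psi(V)$ tends to $0$ a.s. and in $L^1$. This proves (c).

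**Step 5: (a) implies (d).** By truncation of the envelope and the ergodic theorem, we may assume $|g_i|\le1$. We use the Gaussian Hölder inequality [16, Theorem 1]: if a centered Gaussian vector $(V_i)$ has covariance $C\le p\operatorname{diag}C$, then

$$E\prod_if_i(V_i)\le\prod_i\big(Ef_i(V_i)^p\big)^{1/p}$$

for all measurable $f_i\ge0$.

Put $\sigma_i^2=\operatorname{Var}V_i\le1$ and $A=\{i\le n:\sigma_i^2\ge1/2\}$. Since $\sum(1-\sigma_i^2)=n\Lambda_n$, only $o(n)$ indices lie outside $A$. The inequality applies to $(V_i)_{i\in A}$ with $p=2n\tau_n$.

Let $\bar g_i=E(g_i(\xi_i)\mid U)$ and $\Sigma=\sum_{i\in A}(g_i(\xi_i)-\bar g_i)$. Together with Hoeffding's lemma, the inequality gives $E(e^{s\Sigma}\mid U)\le e^{nps^2/2}$ for real $s$. Thus

$$P\{|\Sigma|>\delta n\}\le2e^{-\delta^2/(4\tau_n)},$$

and $\Sigma/n\to0$ a.s. by (17).

For $i\in A$, the $L^1$ distance between the densities of $N(U_i,\sigma_i^2)$ and $N(0,1)$ is at most $C_0(|U_i|+1-\sigma_i^2)$, with an absolute constant $C_0$. By (19),

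$$\frac1n\sum_{i\in A}|\bar g_i-Eg_i(\xi_i)|\le C_0\big(|U|/\sqrt n+\Lambda_n\big)\to0\quad\text{a.s.}$$

This proves (d). $\square$

**Example.** Every value $\kappa\in(0,1)$ occurs, so ergodicity does not imply consistency. Fix $\beta>0$ and put $\delta_s=\exp(-\exp(\beta2^s))$. For a large $s_0$, start with arcs of length $\delta_{s_0}$ centered at the multiples of $2^{-s_0}$. In each arc of generation $s$ keep the two end arcs of length $\delta_{s+1}$. Let $\mu$ give mass $2^{-s}$ to every arc of generation $s$. This measure is symmetric and has no atoms.

Let $\delta_{s-1}^{-2}\le n\le\delta_s^{-1/2}$. On each arc of generation $s$ the vector $v_\theta$ varies by $O(\delta_s^{1/2})$. The vectors at different centers have inner products $O(\delta_{s-1})$. So the eigenvalue vector is within $o(1)$ in $\ell^1$ of the vector with $2^s$ entries equal to $2^{-s}$ and the rest zero. The corresponding Gaussian vectors can be coupled at $L^2$ distance $o(1)$. The variational description of $D_n$ then gives, uniformly in $R$,

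$$D_n(R)=\exp(-2^{1-s}R)+o(1).$$

The minimum of $D_n(\ln\ln n)$ over this range of $n$ is $e^{-2\beta}+o(1)$. For $\delta_s^{-1/2}<N<\delta_s^{-2}$, inequality (9) with $n=\lfloor\delta_s^{-1/4}\rfloor$ gives $D_N(\ln\ln N)\ge e^{-2\beta}-o(1)$. Hence $\kappa^2=1-e^{-2\beta}$.

## 3. OPTIMIZATION PROBLEM FOR A GENERAL STATIONARY SEQUENCE

A set $A\subset\mathbb T$ is *microscopic* [17] if, for every $\varepsilon>0$, it can be covered by arcs $I_1,I_2,\dots$ with $|I_l|\le\varepsilon^l$.

**Lemma 3.** *Let $\gamma>1$ and $C\ge1$. Let $I_j$ be random arcs, possibly empty, each with finitely many possible values, and suppose that $|I_j|\le C\gamma^{-j}$. Put*

$$B=\Big\{\theta:\sum_jP(\theta\in I_j)=\infty\Big\}.$$

*For every finite measure $\mu$ there is a Borel microscopic set $A$ with $\mu(B\setminus A)=0$.*

*Proof.* Fix an integer $w\ge1$. Independently for $l\ge1$, choose $j$ uniformly from $\{lw,\dots,lw+w-1\}$, and draw an arc $J_l$ with the law of $I_j$. Then $|J_l|\le(C\gamma^{-w})^l$.

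For $\theta\in B$ we have $\sum_lP(\theta\in J_l)=\infty$, so $\theta$ is covered a.s. By Fubini's theorem, some realization $A_w$ of $\bigcup_lJ_l$ covers $\mu$-almost all of $B$. Take $A=\bigcap_wA_w$. $\square$

Let $B_j=\{i:2^{j-1}<i\le2^j\}$, $j\ge1$. If the averages of a numerical sequence $z_i$ over $B_j$ exceed $1/2$ infinitely often, then

$$\limsup_n\Big|\frac1n\sum_{i\le n}z_i\Big|\ge\frac16.\tag{20}$$

**Lemma 4.** *Let $A$ be microscopic, and let $\mathcal W$ be a finite nonempty set of sequences with values $\pm1$. There are numbers $|a_i|\le1$ such that, for all $\theta\in A$, $\phi\in\mathbb T$ and $w\in\mathcal W$,*

$$\max_{i\in B_j}|a_i-w_i\cos2\pi(i\theta+\phi)|\le1/10\quad\text{for infinitely many }j.$$

*Proof.* Put $b=100|\mathcal W|$ and $\varepsilon=2^{-b}/200$. There are arcs with $|I_l|\le\varepsilon^l$ covering every point of $A$ infinitely often. To obtain them, for each $s\ge0$ take a cover with parameter $\varepsilon^{2^{s+1}}$ and give its $k$th arc the index $2^s(2k-1)$.

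Let $\theta_l$ be the center of $I_l$. Assign the $b$ blocks $B_j$ with $(l-1)b<j\le lb$ to the $b$ pairs $(w,\phi')$, where $w\in\mathcal W$ and $\phi'$ is a multiple of $1/100$ in $\mathbb T$. On each block put $a_i=w_i\cos2\pi(i\theta_l+\phi')$, and put $a_1=0$.

If $\theta\in I_l$, then $i\|\theta-\theta_l\|\le1/200$ on these blocks. For the given $w$ and the $\phi'$ nearest to $\phi$, the error is at most $2\pi/100$. $\square$

**Theorem 3.** *Let $\mu$ be a symmetric probability measure on $\mathbb T$. Every real strictly stationary square-integrable sequence with spectral measure $\mu$ has property (W) if and only if $\mu$ vanishes on all Borel microscopic sets.*

*Proof.* **Sufficiency.** Let $E\eta_0=0$, $|a_i|\le1$ and $n_j=\lceil\gamma^j\rceil$. Put

$$\varphi_j(\theta)=\Big|\frac1{n_j}\sum_{i\le n_j}a_ie(i\theta)\Big|^2.$$

Then $\int\varphi_j\,d\theta\le1/n_j$. Partition $\mathbb T$ into $n_j$ equal arcs. By (6) there is a random arc $I_j$ which equals each arc $I$ of the partition with probability $\frac18\sup_I\varphi_j$, and is otherwise empty. Thus $P(\theta\in I_j)\ge\varphi_j(\theta)/8$. By Lemma 3,

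$$\sum_j\varphi_j<\infty\quad\mu\text{-a.e.}$$

Let $f_K$ be the spectral projection of $\eta_0$ onto the symmetric set $A_K=\{\sum_j\varphi_j\le K\}$. Then $f_K\to\eta_0$ in $L^2$ as $K\to\infty$, and

$$\sum_jE\Big|\frac1{n_j}\sum_{i\le n_j}a_i\,f_K\circ S^i\Big|^2=\int_{A_K}\sum_j\varphi_j\,d\mu\le K.$$

So the weighted averages of $f_K$ tend to $0$ a.s. along $n_j$. By (4) the same is true for $\eta_0$. Since $\gamma>1$ is arbitrary, (W) follows.

**Necessity.** Let $A$ be a Borel microscopic set with $\mu(A)>0$. Take $\theta$ with law $\mu$ and an independent $\phi$ uniform on $\mathbb T$. The sequence $\eta_i=\sqrt2\cos2\pi(i\theta+\phi)$ is strictly stationary and centered, with spectral measure $\mu$.

The event $\{\theta\in A,\ \cos^22\pi\phi\ge1/2\}$ has positive probability. On it, the averages of $\cos^22\pi(i\theta+\phi)$ over $B_j$ have a limit of at least $1/2$. Apply Lemma 4 with the single sequence $w\equiv1$. Since $\sqrt2\,(1/2-1/10)>1/2$, the averages of $a_i\eta_i$ over $B_j$ exceed $1/2$ infinitely often on this event. By (20), (W) fails. $\square$

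The last counterexample need not be ergodic. In the next theorem the counterexample is ergodic.

**Theorem 4.** *Let $\rho(k)\ge0$, $k\ge1$, be nonincreasing. If*

$$\sum_{k\ge2}\frac{\rho(k)}{k\ln k}<\infty,\tag{21}$$

*then every real strictly stationary square-integrable sequence with $r(k)=O(\rho(k))$ has property (W).*

*If the series diverges, there are a stationary ergodic centered sequence $\eta_i\in\{-1,1\}$ with $|r(k)|\le\rho(k)$ for all $k\ge1$, and deterministic numbers $|a_i|\le1$, such that*

$$\limsup_n\Big|\frac1n\sum_{i\le n}a_i\eta_i\Big|\ge\frac16\quad\text{a.s.}$$

*Proof.* Put $L_m=2^{2^m}$. Condition (21) is equivalent to $\sum_m\rho(L_m)<\infty$.

**Step 1: the convergent case.** Cover a Borel microscopic set $A$ by arcs with parameter $\varepsilon=2^{-7\cdot2^s}$. The $2^l$ arcs with indices in $[2^l,2^{l+1})$ have lengths at most $2^{-7\cdot2^{l+s}}$. By (5), for large $s$,

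$$\mu(A)\le\sum_{m\ge s}M(2^m,2^{-7\cdot2^m})\le C\sum_{m\ge s}\big(\rho(L_m)+L_m^{-1}\big).$$

Letting $s\to\infty$ gives $\mu(A)=0$. Theorem 3 applies after normalization of the variance.

From now on the series diverges.

**Step 2: a measure on a microscopic set.** We show that for every $\delta>0$ there is a nonatomic probability measure $\nu$, carried by a microscopic set, such that

$$\int\|\theta\|\,d\nu<\delta,\qquad|\hat\nu(k)|\le\rho(k)\quad\text{for all large }k.\tag{22}$$

Put

$$d_m=\frac{\rho(L_{m+1})}{1+\sum_{l=1}^m\rho(L_{l+1})},\qquad\varepsilon_m=L_m^{-1/2}.$$

The numbers $d_m\in(0,1)$ decrease to $0$, and $d_m=o(\rho(L_{m+1}))$. By the Abel–Dini theorem, $\sum d_m=\infty$.

Let $\Phi_m$ be the Fejér measure with $\hat\Phi_m(k)=(1-|k|/L_m)^+$. Its density is at most $(4L_m\|\theta\|^2)^{-1}$, so

$$\Phi_m\{\|\theta\|>\varepsilon_m\}\le\varepsilon_m/2,\qquad\int\|\theta\|\,d\Phi_m\le\varepsilon_m/2.\tag{23}$$

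Choose $m_0\ge2$ with $\varepsilon_{m_0}<\delta$, and put $\nu_{m_0}=\Phi_{m_0}$. Given the construction up to $\nu_{m-1}$, draw $2^m$ independent points from $\nu_{m-1}$. Let $\sigma_m$ be their empirical measure, and put

$$\nu_m=(1-d_m)\nu_{m-1}+d_m\,\sigma_m*\Phi_m.$$

*Fourier coefficients.* With $\Delta_m(k)=\hat\sigma_m(k)-\hat\nu_{m-1}(k)$,

$$\hat\nu_m(k)=\big(1-d_m+d_m\hat\Phi_m(k)\big)\hat\nu_{m-1}(k)+d_m\hat\Phi_m(k)\Delta_m(k).\tag{24}$$

Hoeffding's inequality gives $P\{|\Delta_m(k)|>x\}\le4\exp(-2^mx^2/4)$. Hence a.s., for all but finitely many pairs $k\ge1$, $m>m_0$,

$$|\Delta_m(k)|\le\big(8\cdot2^{-m}\ln(km)\big)^{1/2}.$$

For fixed $k$, (24) gives $|\hat\nu_m(k)-\hat\nu_{m-1}(k)|\le k/L_m+|\Delta_m(k)|$, which is summable in $m$. So a.s. $\nu_m$ converges weakly to a probability measure $\nu$.

If $L_l\le k<L_{l+1}$ and $l$ is large, then $\hat\nu_l(k)=0$. The first factor in (24) lies in $[0,1]$. Therefore

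$$|\hat\nu(k)|\le\sum_{m>l}d_m\big(8\cdot2^{-m}(2^{l+1}+\ln m)\big)^{1/2}\le Cd_l=o(\rho(k)).$$

In particular $\hat\nu(k)\to0$, so $\nu$ has no atoms.

*Location of the mass.* Let $g:\mathbb T\to[0,1]$ have Lipschitz constant at most a deterministic $\ell$ and be determined by the construction up to step $m'$. The conditional mean of $\sigma_m$ is $\nu_{m-1}$. So (23) and $\varepsilon_{m+1}=\varepsilon_m^2$ give

$$\Big|E\int g\,d\nu-E\int g\,d\nu_{m'}\Big|\le\frac\ell2\sum_{m>m'}\varepsilon_m\le\ell\,\varepsilon_{m'}^2.\tag{25}$$

Taking $g(\theta)=\|\theta\|$ and $m'=m_0$, we get $E\int\|\theta\|\,d\nu\le\varepsilon_{m_0}<\delta$.

Let $E_m$ be the union of the arcs of radius $2\varepsilon_m$ around the points drawn at step $m$. Let $E_m'$ be the corresponding union with radius $\varepsilon_m$. For $m_0<s\le m'$ put

$$g(\theta)=\min\Big\{1,\ \varepsilon_{m'}^{-1}\operatorname{dist}\Big(\theta,\bigcup_{m=s}^{m'}E_m'\Big)\Big\}.$$

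This function equals $1$ outside $\bigcup_{m\ge s}E_m$. By the definition of $\nu_{m'}$ and (23),

$$\int g\,d\nu_{m'}\le\prod_{m=s}^{m'}(1-d_m)+\varepsilon_s.$$

Apply (25) and let $m'\to\infty$. This gives

$$E\,\nu\Big(\mathbb T\setminus\bigcup_{m\ge s}E_m\Big)\le\varepsilon_s.$$

The sets on the left increase with $s$, while $\varepsilon_s\to0$. So a.s. $\nu(\limsup E_m)=1$.

Fix a realization with all these properties and with $\int\|\theta\|\,d\nu<\delta$. Number the arcs of $E_m$ by $2^m\le j<2^{m+1}$. The $j$th arc has length at most $4\cdot2^{-j/4}$. By Lemma 3, applied to these deterministic arcs, $\nu$ is carried by a microscopic set.

**Step 3: a space of laws.** Let $\mathcal K$ be the set of stationary laws on $\{-1,1\}^{\mathbb Z}$ that are invariant under $\eta\mapsto-\eta$ and satisfy $|r(k)|\le\rho(k)$ for $k\ge1$. It is nonempty, compact and metrizable in the weak topology.

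Ergodic laws are the extreme points of the compact convex set of all stationary laws. Hence they form a $G_\delta$ subset of $\mathcal K$.

This subset is dense. Given $P\in\mathcal K$, concatenate independent blocks distributed as $(\eta_1,\dots,\eta_b)$ under $P$, and shift the result uniformly over $b$ positions. The new law is symmetric and ergodic, with covariance $(1-k/b)^+r(k)$. It tends to $P$ as $b\to\infty$.

Let $\mathcal O_N$ consist of the laws in $\mathcal K$ for which there are $N'>N$ and numbers $|a_i|\le1$, $2^N<i\le2^{N'}$, with

$$P\Big\{\max_{N<j\le N'}\frac1{|B_j|}\sum_{i\in B_j}a_i\eta_i>\frac12\Big\}>1-2^{-N}.$$

The event depends on finitely many coordinates, so $\mathcal O_N$ is open.

**Step 4: each $\mathcal O_N$ is dense.** Fix $P\in\mathcal K$, an integer $b\ge1$ and $\delta>0$. Take $\nu$ from Step 2, with the bound in (22) valid for $k\ge k_0$, where $k_0\ge1$. Let $p\ge k_0+b$ be a multiple of $b$.

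Concatenate $p/b$ independent blocks as above, repeat this word periodically, and shift it uniformly over $p$ positions. Call the result $w$. It is stationary and symmetric, and its covariance is $(1-k/b)^+r(k)$ for $1\le k\le p-b$.

Take $\theta$ with law $\nu$ and $\phi$ uniform, independent of each other and of $w$. Put

$$\eta_i=w_is_i,\qquad s_i=\operatorname{sgn}\cos2\pi(i\theta+\phi).$$

The covariance of $\eta$ is the product of the covariances of $w$ and $s$, and

$$Es_0s_k=\sum_{l=1,3,5,\dots}\frac8{\pi^2l^2}\operatorname{Re}\hat\nu(lk).$$

The coefficients here sum to $1$, so $|Es_0s_k|\le\rho(k)$ for $k\ge k_0$. The factor $w$ supplies the required bound for $k\le p-b$. Thus the law of $\eta$ belongs to $\mathcal K$.

We have $P\{s_i\ne s_{i+1}\}=2\int\|\theta\|\,d\nu<2\delta$. Since $w$ is symmetric, the law of $\eta$ on any $m$ consecutive coordinates is within $m/b+2m\delta$ of that under $P$ in total variation. So it can be made arbitrarily close to $P$.

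Apply Lemma 4 to the microscopic set carrying $\nu$ and to all $p$-periodic sequences of signs. Almost surely, on infinitely many blocks $B_j$,

$$a_i\eta_i\ge|\cos2\pi(i\theta+\phi)|-1/10.$$

The frequency $\theta$ is irrational a.s., so the block averages of the right side tend to $2/\pi-1/10>1/2$. Hence the law of $\eta$ belongs to every $\mathcal O_N$.

**Step 5: conclusion.** By Baire's theorem there is an ergodic law in $\bigcap_N\mathcal O_N$. Put $N_1=1$, and let $N_{s+1}$ be the number $N'$ corresponding to $N_s$. The corresponding weights occupy disjoint ranges of indices. Join them into one sequence, with $a_1=a_2=0$.

By the Borel–Cantelli lemma, a.s. the average of $a_i\eta_i$ over $B_j$ exceeds $1/2$ infinitely often. Now apply (20). $\square$

**Remark.** The gain of $\ln k$ over the condition $\sum\rho(k)/k<\infty$ of [6] comes from stationarity of the noise. Without it, take a sequence that is constant on each $B_j$, with independent symmetric block values in $\{0,\pm1\}$ that are nonzero with probability $\min(1,\rho(2^j))$. Its covariances are bounded by $\rho$, and it violates the strong law when $\sum\rho(k)/k=\infty$.

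Theorems 2 and 4 also show that two ergodic sequences with the same covariance can differ in property (W).

We return to problem (1). A sequence $\{g_i\}$ *has finite brackets* if, for each $\varepsilon>0$, there are finitely many pairs of integrable functions $l_s\le u_s$ with $E(u_s-l_s)(\xi_0)\le\varepsilon$ such that every $g_i$ lies between the functions of some pair. Uniformly bounded functions on a finite set and uniformly bounded monotone functions on $\mathbb R$ are standard examples. Define the two-point mixing coefficient

$$\alpha_2(k)=\sup_{A,B}|P\{\xi_0\in A,\xi_k\in B\}-P\{\xi_0\in A\}P\{\xi_k\in B\}|.$$

**Theorem 5.** *Let $\rho$ be nonincreasing and satisfy (21), and let $\alpha_2(k)\le\rho(k)$. Then (2) holds for every sequence with finite brackets. Consequently:*

- *under conditions 1 and 2, $x_n\to x_0$ a.s. if each sequence $h(i,x,\cdot)$ has finite brackets;*
- *if, in addition, condition 3 holds and the derivatives have finite brackets, then a.s. $x_n=x_0$ for all large $n$.*

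*For every nonincreasing $\rho$ violating (21), both conclusions fail a.s. for some ergodic noise with $\alpha_2\le\rho$ and some problem satisfying all the other assumptions.*

*Proof.* For bounded $f$,

$$|\operatorname{Cov}(f(\xi_0),f(\xi_k))|\le4\|f\|_\infty^2\alpha_2(k).$$

By Theorem 4 and (4), $\{f(\xi_i)\}$ has property (W) for every integrable $f$. Assign each $g_i$ to a bracket $s(i)$. The left side of (2) is at most

$$\varepsilon+\sum_s\frac1n\sum_{i\le n}\mathbf 1_{\{s(i)=s\}}\big[u_s(\xi_i)-Eu_s(\xi_0)\big],$$

which tends to $\varepsilon$ a.s. The lower bound is symmetric, and Lemma 1 applies.

For the converse, use the sequence and the weights of Theorem 4 in problem (3) with $c=1/7$. For this noise $\alpha_2(k)=|r(k)|/4$. $\square$

## 4. OPTIMIZATION PROBLEM FOR A CONTINUOUS TIME PARAMETER

Let $\xi(t)$, $t\in\mathbb R$, be a real strictly stationary process with continuous trajectories, mean $0$, variance $1$ and spectral measure $\mu$ on $\mathbb R$. The empirical function is

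$$F_T(x)=\frac1T\int_0^Th(t,x,\xi(t))\,dt,$$

where $h$ is jointly measurable. Lemma 1 and its proof carry over, with (2) replaced by

$$\frac1T\int_0^T\big[g(t,\xi(t))-Eg(t,\xi(t))\big]dt\to0\quad\text{a.s.}\tag{26}$$

Define $M(m,\delta)$ using intervals of $\mathbb R$.

**Theorem 6.** *(i) The law (26) holds for all $g(t,y)=a(t)y$ with bounded measurable $a$ if and only if the sequence $\{\xi(i)\}$ has property (W). In particular, a nonincreasing covariance bound satisfying (21) is sufficient.*

*(ii) If the process is Gaussian, (26) holds for all jointly measurable $g$ with an integrable envelope if and only if $M(\lceil\ln\ln n\rceil,1/n)\to0$.*

*Proof.* (i) Assume (W). For each $s\in[0,1]$,

$$A_n(s)=\frac1n\sum_{i=0}^{n-1}a(i+s)\xi(i+s)\to0\quad\text{a.s.}$$

By Fubini's theorem, a.s. this holds for almost every $s$. The integrals $\int_0^1A_n^2\,ds$ are a.s. bounded, by the Cauchy–Schwarz inequality and the ergodic theorem. Uniform integrability gives $\int_0^1A_n\,ds\to0$. Noninteger $T$ are covered because $n^{-1}\int_n^{n+1}|\xi(t)|\,dt\to0$ a.s.

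Conversely, take $a(t)=a_i/\delta$ on $[i,i+\delta]$, where $0<\delta<1$, and $a(t)=0$ elsewhere. This gives (W) for the sequence $\delta^{-1}\int_i^{i+\delta}\xi(t)\,dt$. Let $\delta\to0$ and use (4).

(ii) The spectral measure of $\{\xi(i)\}$ is the image of $\mu$ modulo $1$. Let $\bar M$ be the function $M$ for this image. For integers $B\ge1$ and $\delta<1$,

$$M(m,\delta)\le\bar M(m,\delta)\le(2B+1)M(m,\delta)+\mu\{|\theta|\ge B\}.$$

So the stated condition is equivalent to condition (a) of Theorem 2 for $\{\xi(i)\}$. Its necessity follows from (i).

For sufficiency and bounded $g$, apply Theorem 2(d) to $g(i+s,\xi(i+s))$ for each $s$. Then use Fubini's theorem and bounded convergence. Truncation of the envelope and the ergodic theorem give the general case. $\square$

## FINAL CONCLUSIONS

For a Gaussian noise and observations with an integrable envelope, strong consistency in all problems (1) is decided by the spectral mass of $\ln\ln n$ arcs of length $1/n$. No rate of mixing is required. For a general stationary noise and observations with finite brackets, (21) is the exact requirement on a nonincreasing bound for the two-point mixing coefficient.

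The envelope and bracket assumptions replace the moment assumptions of [1] and do not follow from them. Random fields are not treated here.
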